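# Two Snapshots Are Necessary and Sufficient to Estimate the Histogram of a Scene with Few Connected Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the image model of Fiorio and Nock, a scene is made of 4-connected regions of constant expected grey level. It is seen through independent bounded pixels whose distributions are unknown and may all differ. We determine how many independent snapshots are needed to estimate the grey levels of the scene and the areas they cover, when shapes are arbitrary.

One snapshot is not enough for any algorithm. We construct scenes of three regions, of small but fixed contrast, that cannot be reliably told from scenes of two, although the extra region covers at least a fifth of the image.

Two snapshots are enough. For $n$ pixels and $k$ regions with levels in a known finite set, every fixed local statistic of the scene, including its histogram, can be estimated in linear time with error $O(n^{-1/2}+k/n)$. This rate cannot be improved in general. For arbitrary real levels, continuous local statistics can be estimated consistently whenever $k=o(n)$. The constants in these upper bounds are not explicit.

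## 1 Introduction

Segmentation is often a step towards measurement: one wants to know which grey levels are present in a scene and how much area each occupies. Fiorio and Nock [4] gave such questions a distribution-free setting. The observed image $I$ is one snapshot of an ideal scene $I^*$, whose regions are only required to be 4-connected and of constant expectation. They point out that averaging infinitely many snapshots would reveal the scene, and they approximate it from one snapshot by merging regions according to their sizes and means. We ask how far this can be taken. Can a better algorithm obtain the true sizes and means from one snapshot, and if not, how many does it need?

Earlier work falls into two groups. The first uses geometry and a single image. The merging test of [4] was refined by Nock and Nielsen [8] and by Fiorio and Mas [5]. The error analysis of [8] assumes that the tests inside true regions are performed before those between them. Minimax results on detecting connected clusters, such as [1], assume a given noise family.

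The second group uses repeated observations and no geometry.

- With $m$ coin flips at each site, the histogram of the biases can be estimated to earth mover's distance of order $1/m$, and no better, however many sites there are [9, 11].
- A mixture of $k$ unknown distributions needs $2k-1$ observations per group to be identifiable in the worst case [10].
- Two observations can suffice when the noise is additive and independent of the signal [2]. The model of [4] makes no such assumption.

Thus, without geometry or further assumptions on the noise, the number of snapshots must grow with the accuracy or with the number of levels. We show that connectivity brings it down to exactly two. No regularity of the frontiers is needed: regions may be one pixel wide and wind through the whole image.

Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 proves the algebraic fact behind the upper bound, and Section 5 turns it into an estimator and discusses its practical limits.

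## 2 A Model for Repeated Snapshots of $I^*$

The image has $n=N^2$ pixels. The scene $I^*$ gives each pixel $p$ a *level* $f_p$ in a set $\Lambda\subseteq[0,g]$. Its *regions* are the maximal 4-connected sets of constant level, and $k$ is their number.

A *snapshot* is a family of independent random variables $X_p$ with $\mathbf E(X_p)=f_p$. As in [4], each $X_p$ is a sum of $Q$ independent variables with values in $[0,g/Q]$, and nothing else is assumed about its distribution. Different snapshots are independent and have the same expectations.

Let $B\subset\mathbb Z^2$ be a fixed finite window and $\varphi:\Lambda^B\to\mathbb R$. The associated *local statistic* is
$$\Phi(f)=\frac1n\sum_p\varphi\big((f_{p+b})_{b\in B}\big),$$
where $p$ ranges over the positions for which $p+B$ lies in the image. Examples are the proportion of pixels of a given level, the entries of a co-occurrence matrix, and the length of the frontiers divided by $n$.

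## 3 Lower bounds

Fix $0<\theta<1$ and write $\ell(s)=\frac g2+\frac{\theta sg}{2Q}$ for $s\in[-1,1]$. In this section, a pixel of level $\ell(s)$ is observed as
$$X_p=\frac g2+\frac g{2Q}Y_p,\qquad Y_p\in\{-1,1\},\quad \mathbf E(Y_p)=\theta s.\tag{1}$$
This belongs to the model: $Q-1$ summands equal $g/(2Q)$, and the last takes the values $0$ and $g/Q$. We call $s$ the *label* of the pixel. The bounds below hold even for algorithms that know (1).

**Theorem 1** *Let $N=4h+3$ with $h\ge12$, and put*
$$\eta=\frac{\theta^2}{1-\theta^2},\qquad K=\exp\big(2(e^{11\eta}-1)\big).$$
*There are two random scenes with the following properties. The first always has two regions, of levels $\ell(\pm1)$. The second always has three regions, of levels $\ell(\pm1)$ and $\ell(0)$, the last with at least $n/5$ pixels. If $\Pr_2$ and $\Pr_3$ are the respective laws of one snapshot, then every event $A$ satisfies*
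$$\Pr\nolimits_3[A]\le\sqrt{K\Pr\nolimits_2[A]},\qquad \big|\Pr\nolimits_3[A]-\Pr\nolimits_2[A]\big|\le\tfrac12\sqrt{K-1}.\tag{2}$$

**Proof:** A line of label $0$ looks exactly like a line of independent fair signs. We join many such lines into one region, and hide the junctions by placing them at random.

*Two regions.* Number the columns $1,\dots,N$ and the rows $0,\dots,4h+2$. For even $y$, let $\sigma_y=(-1)^{y/2}$. Give column $1$ the label $-1$ and column $N$ the label $+1$. In the other columns, give each even row $y$ the label $\sigma_y$, and call the pixels of odd rows *free*. Free pixels receive independent fair signs. The non-free pixels form two connected combs, and every free pixel touches both. So there are two regions.

*Three regions.* For $y=2,4,\dots,4h$, choose columns $c_y$ independently and uniformly, in $\{3h+1,\dots,4h\}$ if $\sigma_y=1$ and in $\{4,\dots,h+3\}$ if $\sigma_y=-1$. Put $c_0=c_{4h+2}=2h+2$. Modify the first scene as follows.

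- Give label $0$ to the pixels $(c_y,y)$ for $y=2,4,\dots,4h$. In each odd row $y$, give label $0$ to the pixels between columns $c_{y-1}$ and $c_{y+1}$ inclusive.
- For $y=2,4,\dots,4h$, give label $-\sigma_y$ to the *bar* of row $y$, made of the three pixels of column $c_y+\sigma_y$ in rows $y-1,y,y+1$.

The zeros form one winding path. Each of the rows $3,5,\dots,4h-1$ contains at least $2h-1$ of them, and $(2h-1)^2\ge n/5$.

The label $+1$ forms one region. Indeed, row $0$ and the right parts of the cut positive rows touch column $N$. The left part of a cut positive row $y$ is joined by the bar of row $y-2$ to the left part of row $y-4$, and so eventually to row $0$. Symmetrically, the negative rows and bars are joined to column $1$, directly or through row $4h+2$. Every remaining free pixel still has one vertical neighbour of each sign. So there are three regions.

*Comparing the laws.* We use the classical second moment method [7]. Under $\Pr_2$, the $Y_p$ are independent with means $\theta t_p$, where $t_p=0$ on free pixels and $t_p$ is the label elsewhere. Under $\Pr_3$, given $c=(c_y)$, they are independent with means $\theta(t_p+\Delta^c_p)$. Each cut row $y$ contributes four nonzero values of $\Delta^c$:
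$$-\sigma_y\ \text{ at }(c_y,y)\text{ and at }(c_y+\sigma_y,y\pm1),\qquad -2\sigma_y\ \text{ at }(c_y+\sigma_y,y).$$
No pixel can be affected by two different rows, whatever columns are chosen. Given $c$, the likelihood ratio is
$$L_c=\prod_p\Big(1+\frac{\theta\Delta^c_p\,(Y_p-\theta t_p)}{1-\theta^2t_p^2}\Big).$$
Since $\Delta_p^c\Delta_p^{c'}\ge0$, we have $\mathbf E_2(L_cL_{c'})\le\prod_p(1+\eta\Delta^c_p\Delta^{c'}_p)$. In this product, row $y$ contributes at most $e^{7\eta}$ if $c_y=c'_y$, exactly $1+2\eta$ if $|c_y-c'_y|=1$, and $1$ otherwise. Averaging over independent $c$ and $c'$, the density $L=d\Pr_3/d\Pr_2$ satisfies
$$\mathbf E_2(L^2)\le\Big(1+\frac{e^{7\eta}-1+4\eta}{h}\Big)^{2h}\le K.$$
Both inequalities in (2) follow by Cauchy–Schwarz. $\square$

The constant $K$ does not depend on the size of the image. Suppose an algorithm splits two-region scenes into three or more regions with probability at most $1/n$, the risk level chosen in [4]. Then it finds three regions in the second scene with probability at most $\sqrt{K/n}$. For $g=256$, $Q=16$ and levels $127,128,129$, the two laws are within total variation distance $0.35$.

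Likewise, let $T$ estimate the proportion of pixels of level $\ell(0)$, and take $A=\{T\ge1/10\}$. Either $\Pr_2[A]\ge1/(4K)$ or $\Pr_3[A]\le1/2$. So the expected error of $T$ is at least $1/(40K)$ on some scene with at most three regions.

We also record what cannot be achieved with two snapshots.

**Proposition 1** *Let $N$ be as in Theorem 1, let $2\le k\le n$, and let $\Lambda$ contain $\ell(\pm1)$ and $\ell(\pm1/3)$. There is $c>0$, depending only on $\theta$, such that with two snapshots, in the worst case over scenes with at most $k$ regions:*

1. *any assignment of levels to pixels makes at least $cn$ errors in expectation;*
2. *any estimate of the proportion of level $\ell(1)$ has expected error at least $c(n^{-1/2}+k/n)$.*

**Proof:** Take the two-region scene above, which has at least $n/3$ free pixels. Given the snapshots, their signs are independent, with probabilities bounded away from $0$ and $1$ in terms of $\theta$. This proves the first claim. By the Berry–Esseen theorem, the number of positive signs then has conditional mean distance $\Omega(\sqrt n)$ from any given number. This gives the term $n^{-1/2}$.

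For the term $k/n$, label the first $k-1$ pixels in raster order independently, and give the others the label $-1$. Use either the law $\frac14\delta_{-1}+\frac34\delta_{1/3}$ or the law $\frac34\delta_{-1/3}+\frac14\delta_1$. Their first two moments agree, so the pair of snapshots has the same law in both cases. The expected proportions of level $\ell(1)$ differ by $(k-1)/(4n)$. $\square$

## 4 Polynomials of degree two in each pixel of $I^*$

Let $V_2$ be the space of polynomials in the variables $x_p$, $p\in\mathbb Z^2$, that have degree at most two in each variable. Their total degree is unrestricted. Two snapshots $X,X'$ estimate any such polynomial of the levels without bias: replace $x_p$ by $X_p$ and $x_p^2$ by $X_pX'_p$. We show that $V_2$ captures every local function of a scene, away from small regions and junctions of frontiers.

**Definition 1** *A* crack *is the unit segment between two 4-adjacent pixels. Its ends are* corners. *A crack is* active *in $x\in\Lambda^{\mathbb Z^2}$ if its two pixels have different values. We call $x$* regular *if at most two active cracks meet at each corner and the active cracks contain no cycle. The set of regular $x$ is $\mathcal A$.*

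These conditions say that certain polynomials vanish. So $\mathcal A$ is compact in the product topology whenever $\Lambda$ is compact.

**Theorem 2** *If $\Lambda$ is finite, every function of finitely many pixels agrees on $\mathcal A$ with a member of $V_2$. If $\Lambda=[0,g]$, every continuous function on $\mathcal A$ is a uniform limit of members of $V_2$.*

The proof has three steps. We expand polynomials into products of jumps along disjoint paths. We show that these products belong to $V_2$ unless a path nearly closes on itself. We then remove this exception by duality. Throughout the section, polynomials are regarded as functions on $\mathcal A$.

### 4.1 Expansion along frontiers

For a crack $e=vw$, oriented from corner $v$ to corner $w$, the *jump* $d_e=d_{vw}$ is the value on its left minus the value on its right. At every corner $v$,
$$\sum_{w\sim v}d_{vw}=0.\tag{3}$$
Hence the active cracks of a regular $x$ form disjoint doubly infinite paths, and the jump is constant along each of them.

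A *path* $\gamma=(v_0,\dots,v_L)$, with $L\ge1$, is a sequence of distinct corners joined by cracks. Put $M_\gamma=\prod_i d_{v_{i-1}v_i}$. We call $\gamma$ *pinched* if $L\ge3$ and $v_0$ is adjacent to $v_L$. A *system* $F$ is a finite, possibly empty, family of paths with no common corner, and $M_F=\prod_{\gamma\in F}M_\gamma$. Two facts will be used repeatedly.

- **Escape.** If $M_\gamma\ne0$, then from each end of $\gamma$ starts an infinite path that meets $\gamma$ nowhere else.
- **Extension.** For every crack $e$ of $\gamma$, oriented along $\gamma$,
$$M_\gamma d_e=\sum_{\gamma'}M_{\gamma'},\tag{4}$$
where $\gamma'$ ranges over the paths obtained by adding one crack after $v_L$. The same holds with one crack added before $v_0$.

For the first fact, follow the active path containing $\gamma$ in some $x$ where $M_\gamma(x)\neq0$. For the second, the left side of (4) does not depend on $e$. Take $e$ to be the end crack and apply (3). Terms that close a cycle vanish.

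**Lemma 1** *If the cracks of a monomial in the jumps form a graph with $r$ components, the monomial is a linear combination of products $M_F$ in which $F$ has at most $r$ paths.*

**Proof:** If the graph has a cycle or a corner of degree at least three, the monomial vanishes. Otherwise its components are paths. If a jump is repeated, apply (4) to its path. In every resulting term the total degree is the same, there is one more distinct crack, and the number of components has not grown. Repeat until no jump is repeated. $\square$

Reduction to squarefree products modulo cut relations is familiar from box splines and zonotopal algebra [3, 6], and Lemma 1 is a version of that idea. It gives degree three, since a path can use three sides of a pixel. The rest of the section lowers three to two.

### 4.2 Systems without pinched paths

**Lemma 2** *Let $\gamma$ be unpinched, with $L\ge2$ and $M_\gamma\ne0$. Then one of its two end cracks can be removed so as to leave an unpinched path.*

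**Proof:** Otherwise $L\ge4$, $v_1\sim v_L$ and $v_0\sim v_{L-1}$. The cycle $v_0v_1v_Lv_{L-1}$ then bounds a pixel. Three internally disjoint arcs join $v_1$ to $v_{L-1}$: one through $v_0$, one through $v_L$, and one along $\gamma$. Each pair of arcs bounds one face of their union. The two short arcs bound the pixel, so the outer face is bounded by the third arc and one short arc. The middle corner of the other short arc is an end of $\gamma$, and it lies strictly inside a cycle whose corners all belong to $\gamma$. This contradicts Escape. $\square$

**Lemma 3** *If no path of $F$ is pinched, then $M_F\in V_2$.*

**Proof:** We may fix $x^*\in\mathcal A$ with $M_F(x^*)\ne0$. By Lemma 2, we can build $F$ one crack at a time, through systems $\emptyset=F_0,F_1,\dots$ without pinched paths, so that each new crack is an end crack of its current path.

We write $M_{F_t}$ as a product of $t$ differences of two pixel variables. The *load* of a pixel is its number of occurrences in this product. We also maintain a subgraph $G$ of the pixel adjacency graph, initially the whole grid, and we identify its edges with cracks. Step $t$, with new crack $e$, is as follows.

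1. Delete $e$ from $G$ and append the factor $d_e$.
2. While some pixel $p$ has degree one in $G$, let $e'$ be its remaining edge and $q$ the other pixel of $e'$. Replace one occurrence of $x_p$ *in the new factor* by $x_q$, and delete $e'$. Say that $p$ is *retired*, with *parent* $q$ and *parent edge* $e'$.

We prove by induction on these operations that they are well defined, that they preserve the product, and that:

- parent edges are inactive in $x^*$;
- retired pixels have degree $0$ and load $2$;
- other pixels have positive degree, and load equal to $4$ minus their degree.

Since $e$ is active in $x^*$ and is not in $F_{t-1}$, it is still in $G$ when the step begins. At that time all unretired pixels have degree at least two. Whenever a pixel loses an edge without being retired, it receives an occurrence in the new factor, and it keeps that occurrence as long as it is unretired. So a pixel of degree one has an occurrence to pass on, and the loads are as stated.

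For an unretired pixel $p$, let $S$ be the finite set consisting of $p$ and its descendants. Every crack of the boundary $\partial S$ is either in $F_t$ or an edge of $G$ at $p$. Also, $\partial S$ is nonempty and has even degree at every corner. As $F_t$ contains no cycle, $p$ cannot have degree zero.

Now let $p$ have degree one, with remaining edge $e'$. Then $\partial S$ is a single cycle, made of $e'$ and a subpath $\rho$ of a path $\gamma\in F_t$. All cracks of $\rho$ are active in $x^*$, so $e'$ is inactive.

The occurrence held by $p$ came from a pixel of $e$, which therefore lies in $S$. The other pixel of $e$ does not, since $x^*$ is constant on $S$. Thus $e\in\rho$, and $e$ is an end crack of both $\gamma$ and $\rho$.

The path $\rho$ is pinched and $\gamma$ is not. So the other end $w$ of $\rho$ is an inner corner of $\gamma$. The two cracks of $\gamma$ at $w$ differ from $e$, because $\rho$ has at least three cracks. They belong to $F_{t-1}$, and $e'$ is a third crack at $w$. Therefore
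$$M_{F_{t-1}}\cdot(x_p-x_q)=0\quad\text{on }\mathcal A.$$
The older factors multiply to $M_{F_{t-1}}$, so the replacement preserves the product.

Both ends of $e'$ are corners of $F_t$, so the loop terminates. Every unretired pixel then has degree at least two, and all loads are at most two. $\square$

### 4.3 Removing the exception

Call a linear functional $\lambda$ on the polynomial functions on $\mathcal A$ *tame* if, for every polynomial $P$ and crack $e$,
$$\lambda(Pd_e^{\,j})=0\ \text{ for all }j\ge2\quad\Longrightarrow\quad\lambda(Pd_e)=0.$$
If $\lambda$ is tame, so is $\lambda(P'\,\cdot)$ for any polynomial $P'$.

When $\Lambda$ is finite, every functional is tame, because on a finite set the function $t$ agrees with a polynomial divisible by $t^2$. When $\Lambda=[0,g]$, every functional bounded for the supremum norm is tame, because $t-t(1-t^2/g^2)^j$ tends to $t$ uniformly on $[-g,g]$.

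**Lemma 4** *If $\lambda$ is tame and $\lambda(M_\gamma)=0$ for every unpinched path, then $\lambda(M_\gamma)=0$ for every path.*

**Proof:** Up to orientation, a pinched path is $Z-e$, where $Z$ is a counterclockwise cycle and $e$ is one of its cracks. Let $e=ac$ and $e'=cb$ be consecutive cracks of $Z$. We claim that
$$\lambda(M_{Z-e})=\lambda(M_{Z-e'}).\tag{5}$$

Suppose the interior angle at $c$ is $270^\circ$. The two other cracks at $c$ then point into the interior of $Z$. Both paths end at $c$ and contain every corner of $Z$. By Escape, $M_{Z-e}=M_{Z-e'}=0$.

Otherwise let $\rho=Z-\{e,e'\}$, a path from $b$ to $a$. By (4), the sum over its extensions at $a$ equals the sum over its extensions at $b$. The extensions by the corner $c$ are $Z-e'$ and $Z-e$. Any other extension is unpinched unless its new corner $c^*$ is adjacent to both $a$ and $b$. In that case the interior angle at $c$ is $90^\circ$, and $c^*$ is the opposite corner of the interior pixel at $c$. Since $c^*\notin\rho$, it lies strictly inside $Z$. An infinite path from $c^*$ avoiding $\rho$ would first meet $Z$ at $c$. This is impossible, as both other cracks at $c$ lie outside $Z$. By Escape such an extension contributes zero, and (5) follows.

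So $\lambda(M_{Z-e})$ does not depend on $e$, and it vanishes if $Z$ has an angle of $270^\circ$. Only rectangles remain.

Let $Z$ be a rectangle enclosing more than one pixel, and choose $e$ on a side of length at least two. Then $\gamma=Z-e$ contains a crack from each of the four sides, so no other rectangle contains $\gamma$. Hence $\lambda(M_{\gamma'})=0$ for every path $\gamma'$ strictly containing $\gamma$. Let $d$ be the jump of a crack of $\gamma$. By (4), $\lambda(M_\gamma d^j)=0$ for all $j\ge1$. Tameness gives $\lambda(M_\gamma)=0$.

We now have $\lambda(M_{\gamma'})=0$ for all paths with more than three cracks. The same use of (4) and tameness settles the paths around a single pixel. $\square$

**Lemma 5** *If $\lambda$ is tame and $\lambda(M_F)=0$ for every system without pinched paths, then $\lambda$ vanishes on all polynomials in the jumps.*

**Proof:** By Lemma 1, it suffices to prove $\lambda(M_F)=0$ for all systems. We use induction on the number $r$ of paths, and then on the number of pinched ones. Write $F=R\cup\{\gamma_0\}$ with $\gamma_0$ pinched, and let $\gamma$ be any unpinched path.

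If $\gamma$ is disjoint from $R$, then $R\cup\{\gamma\}$ has $r$ paths and fewer pinched ones than $F$. If $\gamma$ meets $R$, Lemma 1 expands $M_RM_\gamma$ into systems with fewer than $r$ paths. In both cases $\lambda(M_RM_\gamma)=0$. Lemma 4, applied to $\lambda(M_R\,\cdot)$, gives $\lambda(M_F)=0$. $\square$

**Proof of Theorem 2:** Let $\lambda$ be tame and vanish on $V_2$. Every difference $x_p-x_0$ is a sum of jumps. So every polynomial has the form $\sum_jx_0^jP_j$, where the $P_j$ are polynomials in the jumps. We show by induction on $j\ge0$ that $\lambda(x_0^j\,\cdot)$ vanishes on polynomials in the jumps.

Let $F$ have no pinched path. Choose distinct pixels $p_1,\dots,p_j$ that do not occur in the representation of $M_F$ given by Lemma 3. Then $x_{p_1}\cdots x_{p_j}M_F\in V_2$. Moreover, $x_{p_1}\cdots x_{p_j}=x_0^j+\sum_{i<j}x_0^iP_i$ for some polynomials $P_i$ in the jumps. By the induction hypothesis,
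$$\lambda(x_0^jM_F)=\lambda(x_{p_1}\cdots x_{p_j}M_F)=0.$$
Lemma 5, applied to $\lambda(x_0^j\,\cdot)$, completes the induction. Hence $\lambda=0$.

For finite $\Lambda$, it follows that $V_2$ contains every polynomial function, hence every function of finitely many pixels. For $\Lambda=[0,g]$, the conclusion follows from the Stone–Weierstrass and Hahn–Banach theorems. $\square$

## 5 A linear-time estimator and its practical limits

A scene with few regions looks regular through most windows. Call a window *regular* if the cracks between its pixels satisfy the two conditions of Definition 1.

**Lemma 6** *In a scene with $k$ regions, at most $3k(2r+1)^2$ square windows of side $2r+1$ are not regular.*

**Proof:** The active cracks and the border of the image form a plane graph with $k$ bounded faces and minimum degree at least two. Euler's formula gives $\sum_v(\deg v-2)\le2k-2$. So fewer than $2k$ corners meet three or more active cracks. An irregular window contains either the four pixels around such a corner, or a cycle of active cracks and hence a whole region. Each such corner and each region accounts for at most $(2r+1)^2$ windows. $\square$

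**Theorem 3** *Let $\Phi$ be the local statistic defined by $\varphi$. Assume either that $\Lambda$ is a known finite set and $\varepsilon=0$, or that $\Lambda=[0,g]$, $\varphi$ is continuous and $\varepsilon>0$. There are an estimator $T$ using two snapshots and a constant $C=C(g,\Lambda,\varphi,\varepsilon)$ such that, for every scene with $k$ regions and all pixel distributions of the model,*
$$\mathbf E\,|T-\Phi(f)|\le\varepsilon+C\Big(\frac1{\sqrt n}+\frac kn\Big).\tag{6}$$
*The estimator does not depend on $k$ or $Q$. It makes one joint raster scan of the snapshots, uses $O(n)$ arithmetic operations and stores $O(\sqrt n)$ numbers.*

**Proof:** By Theorem 2, choose $P\in V_2$ with $P=\varphi$ on $\mathcal A$ in the first case, and $|P-\varphi|<\varepsilon$ on $\mathcal A$ in the second. In both cases, the set of $x\in\Lambda^{\mathbb Z^2}$ where this relation fails is compact and disjoint from $\mathcal A$.

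Let $\mathcal A_r$ be the set of $x$ whose window $[-r,r]^2$ is regular. These sets are closed and decrease to $\mathcal A$. By compactness, the relation holds on $\mathcal A_r$ for some $r$. Enlarge $r$ so that the window contains the variables of $P$ and $\varphi$.

In each monomial of $P$, replace $x_q^2$ by $X_qX'_q$ and each remaining $x_q$ by $X_q$. Let $T$ be the sum of this expression over all positions of the window in the image, divided by $n$. By independence, the expectation of each term is $P$ evaluated at the levels in its window.

The regular windows contribute at most $\varepsilon$ to the bias. The irregular ones contribute $O(k/n)$ by Lemma 6, and the positions lost at the border contribute $O(n^{-1/2})$. The terms are bounded, and each is independent of all but $(4r+1)^2$ of the others. So $T$ has variance $O(1/n)$, which proves (6). The scan only needs to keep the last $2r+1$ rows of each snapshot. $\square$

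For a known finite set of levels, Theorem 3 gives the proportion of the image covered by each level, and the frontier length per pixel, with error $O(n^{-1/2}+k/n)$. For arbitrary levels and $k=o(n)$, letting $\varepsilon$ decrease slowly enough gives a consistent estimator of every continuous local statistic. Applying this to finite nets of 1-Lipschitz functions of one pixel recovers the histogram in earth mover's distance.

Section 3 shows that these conclusions are sharp in three respects. One snapshot does not suffice, even for three regions with known levels. The rate in (6) cannot be improved in general. Finally, two snapshots do not suffice to assign the correct level to almost all pixels, although they suffice to count the pixels of each level.

The polynomial $P$ is obtained by duality and compactness. We have not bounded its window or its coefficients, and they may be very large when there are many levels. Theorem 3 therefore settles the number of snapshots and, for finite level sets, the dependence on $n$ and $k$. It does not by itself give a method for images of ordinary size. The best dependence on $|\Lambda|$, and the optimal rate for real levels, remain open.
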